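\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defi}{Definition}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{prop}[defi]{Proposition}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\cX}{{\mathcal X}}
\newcommand{\cZ}{{\mathcal Z}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\Ccom}{C_{\rm com}}
\newcommand{\Cpw}{C_{\rm pw}}
\newcommand{\Cperf}{C_{\rm perf}}

\begin{document}

\title{Commitment Capacity with Pointwise\\ and with Perfect Concealing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Winter, Nascimento and Imai showed that a discrete memoryless channel $W$,
with its redundant inputs removed, has commitment capacity equal to its
maximal equivocation. They require the message to be concealed on average
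over the receiver's view. We ask what rate remains for such a channel if the
message must be concealed in \emph{every} view.

If the likelihood ratio between any two messages has to tend to $1$
uniformly, we find the capacity for all finite alphabets. It is
$\log\max_Q\sum_x\min_z Q(z)/W(z|x)$, where $Q$ runs over the output
distributions the sender can produce, and noiseless interaction does not
increase it.

If the ratio has to equal $1$, the capacity is zero when the rows of $W$ are
linearly independent, and at least one bit otherwise. Here we obtain bounds
and exact values for several families, but no general formula. For additive
noise the upper bound is the logarithm of a Lov\'asz number, and a channel
whose rows form a regular pentagon has capacity exactly $\frac12\log5$.
Aperiodic additive noise allows perfect concealing at no loss of rate if and
only if it is uniform on a weak tile.
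\end{abstract}

\section{Introduction}
\label{sec:intro}
Alice hands Bob a sealed bid. The maker of the envelope guarantees that it
is opaque, except that once in a great while it turns out to be transparent.
Alice would like a better guarantee: whatever Bob sees, his beliefs about
her bid should hardly change, or better still, not change at all. How much
more does such an envelope cost?

The cryptographic envelope is a commitment scheme~\cite{Blum}, and Cr\'epeau
and Kilian~\cite{CK,Crepeau} showed how to make one from a noisy channel.
Winter, Nascimento and Imai~\cite{WNI} determined how many bits it can hold
per channel use: the commitment capacity is $\Ccom=\max H(X|Z)$. Their work
has been extended to correlated sources~\cite{IMNW}, to unfair and
unstructured noise~\cite{CDN,WHT}, to quantum outputs~\cite{HW}, to several
users~\cite{CB} and to Gaussian channels~\cite{CDBW}. In this literature
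concealing is measured by variational distance or mutual information. Both
are averages, and both tolerate the occasional transparent envelope. Over an
erasure channel, for instance, it may happen that nothing is erased.

Two observations in~\cite{WNI} concern security without error. Exact
soundness and binding cannot be had together with concealing (their
theorem~5). Exact concealing is possible for one particular channel $F$ on
four letters (their remark~6), which serves them as the model for their
general scheme. As far as we know, the rate at which a general channel
supports concealing in every view has not been studied.

The closest earlier result is due to Barnum, Dahlsten, Leifer and
Toner~\cite{BDLT}. In general probabilistic theories without entanglement,
they commit to one bit with perfect concealing whenever the state space is
not a simplex, using two decompositions of one state. They leave rates open.
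In data privacy, linear dependence of the rows of a channel is known to be
the condition for disclosing something about its input and nothing about its
output~\cite{CMM,RG}; there, nobody cheats and nothing has to be binding.
Bounding all likelihood ratios, which we call pointwise concealing, is the
requirement familiar from pure differential privacy~\cite{DMNS}.

We determine the capacity with pointwise concealing for every discrete
memoryless channel (theorem~\ref{thm:pw}). For perfect concealing we prove
upper and lower bounds (theorem~\ref{thm:perf}). For additive noise these
lead to a Fourier dual of Shannon's zero--error problem~\cite{Shannon} and to
the weak tilings used in work on Fuglede's conjecture
(theorem~\ref{thm:add}). The results are stated in section~\ref{sec:defs}.
Section~\ref{sec:lower} contains the general schemes,
section~\ref{sec:upper} the converse, and section~\ref{sec:add} treats
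additive noise. Examples follow in section~\ref{sec:examples} and open
questions in section~\ref{sec:discussion}. Two standard concentration lemmas
are proved in the appendix.

\section{Definitions and main results}
\label{sec:defs}
We use the model of~\cite{WNI}, with logarithms to base $2$. The channel $W$
is a stochastic matrix with rows $W_x=W(\cdot|x)$, $x\in\cX$, which are
distributions on $\cZ$. Both alphabets are finite. An input distribution $P$
gives the output distribution $PW$, and these fill the polytope
$\cW=\operatorname{conv}\{W_x\}$.

We assume throughout that $W$ is \emph{non--redundant}: the $W_x$ are
distinct vertices of $\cW$. A general channel is first reduced by keeping
one input for each vertex. This does not affect what can be achieved, since
Alice, honest or not, can imitate a deleted input by a private random choice
among the others.

In the \emph{commit phase} Alice holds a message $a\in\cA$ and private
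randomness $M$, and Bob holds private randomness $N$. Alice uses the channel
$n$ times, with inputs $X^n$ and outputs $Z^n$. Before, between and after
these uses the two exchange any finite number of noiseless messages from
finite sets. We write $U$ for all of Alice's messages and $V$ for all of
Bob's. Bob's \emph{view} is $(Z^n,N,U)$. In the \emph{reveal phase} Alice
sends an \emph{opening}, which consists of $a$ and further data. Bob accepts
or rejects it on the basis of his view.

The protocol is \emph{$\delta$--binding} (which, as in~\cite{WNI}, includes
soundness) if the following hold when Bob is honest.
\begin{itemize}
\item[(B1)] For every $a$, honest Alice is accepted with probability at
least $1-\delta$.
\item[(B2)] For every strategy of Alice that ends with two openings, the
probability that they name different messages and are both accepted is at
most $\delta$.
\end{itemize}

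\begin{defi}
A protocol is \emph{pointwise $\epsilon$--concealing} if for honest Alice,
every strategy of Bob, all $a,a'\in\cA$ and every set $\mathcal E$ of views,
\begin{equation}
 \Pr\nolimits_a\{\mathcal E\}\le 2^{\epsilon}\Pr\nolimits_{a'}\{\mathcal E\}.
 \tag{A}
\end{equation}
It is \emph{perfectly concealing} if this holds with $\epsilon=0$.

The capacity $\Cpw(W)$ is the supremum of $\liminf\frac1n\log|\cA|$ over
sequences of such protocols with $\epsilon,\delta\to0$. The capacity
$\Cperf(W)$ is defined in the same way with $\epsilon=0$ and $\delta\to0$.
\end{defi}

Condition (A) says that no view changes Bob's odds between two messages by
more than a factor $2^\epsilon$. Clearly $\Cperf\le\Cpw\le\Ccom$.

Our bounds measure in two ways how much of $W_x$ fits under a distribution
$Q\in\cW$:
\[
 t_Q(x)=\min_{z:\,W(z|x)>0}\frac{Q(z)}{W(z|x)},\qquad
 s_Q(x)=\max\{P(x):PW=Q\}.
\]
Both are concave in $Q$, and $s_Q\le t_Q$. Put
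\[
 \lambda(W)=\max_{Q\in\cW}\sum_x t_Q(x),\qquad
 \lambda_0(W)=\max_{Q\in\cW}\sum_x s_Q(x).
\]
Each of these is the value of a linear program (see lemma~\ref{lemma:dual}).

\begin{thm}
\label{thm:pw}
For every non--redundant channel,
\[ \Cpw(W)=\log\lambda(W). \]
Every smaller rate is achieved with exponentially small $\epsilon$ and
$\delta$, and without messages from Bob. No larger rate is achieved even
with $\epsilon=o(n)$ and a fixed $\delta<1/3$.
\end{thm}

\begin{cor}
\label{cor:pw}
Let $W$ be non--redundant.
\begin{enumerate}
\item $\Cpw(W)=0$ if and only if every input can produce an output which no
other input can produce.
\item $\Cpw(W)=\Ccom(W)$ if and only if, for some input distribution
maximising $H(X|Z)$ and some integer $k$, all posterior probabilities
$\Pr\{X=x|Z=z\}$ are $0$ or $1/k$.
\end{enumerate}
\end{cor}

\begin{thm}
\label{thm:perf}
For every non--redundant channel, with $r$ the rank of the matrix $W$,
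\[
 \log\bigl\lceil|\cX|/r\bigr\rceil\ \le\ \Cperf(W)\ \le\ \log\lambda_0(W)
 \ \le\ \log(|\cX|-r+1).
\]
In particular $\Cperf(W)=0$ if $r=|\cX|$. If $r<|\cX|$ then $\Cperf(W)\ge1$,
with equality when $r=|\cX|-1$.
\end{thm}

More can be said when $\cX=\cZ=G$ is a finite abelian group and
$W(z|x)=\nu(z-x)$. We assume that the noise $\nu$ is \emph{aperiodic}, that
is, its translates are distinct. They all have the same Euclidean norm, so
$W$ is then non--redundant. Write the dual group $\widehat G$ additively,
and let $\widehat\nu(\chi)=\sum_x\nu(x)\chi(x)$. Let $\Gamma_\nu$ be the
graph on $\widehat G$ in which distinct $\chi,\chi'$ are adjacent if
$\widehat\nu(\chi-\chi')\ne0$.

We need three known notions. The first is the Lov\'asz number
$\vartheta$~\cite{Lovasz}. The second is the linear Shannon capacity
(compare~\cite{GR}): $\Theta_{\rm lin}(\Gamma_\nu)$ is the supremum of
$|\Lambda|^{1/\ell}$ over all $\ell$ and all subgroups
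$\Lambda\le\widehat G^\ell$ that are independent in the $\ell$--th strong
power of $\Gamma_\nu$. Third, following Lev and Matolcsi~\cite{LM}, a set
$S\subseteq G$ is a \emph{weak tile} if there is a function $\mu\ge0$ on $G$
with
\begin{equation}
 \label{eq:weak}
 \mu(0)=1,\qquad \sum_{e\in S}\mu(y-e)=1\quad\text{for all }y\in G.
\end{equation}
An ordinary tiling by translates of $S$ is the case where $\mu$ takes only
the values $0$ and $1$.

\begin{thm}
\label{thm:add}
Let $W$ be given by aperiodic additive noise $\nu$ on a finite abelian
group. Then $\Ccom(W)=H(\nu)$, $\Cpw(W)=-\log\max_e\nu(e)$, and
\[
 \log\Theta_{\rm lin}(\Gamma_\nu)\ \le\ \Cperf(W)\ \le\
 \log\lambda_0(W)=\log\vartheta(\Gamma_\nu).
\]
Moreover, $\Cperf(W)=\Ccom(W)$ if and only if $\nu$ is the uniform
distribution on a weak tile.
\end{thm}

\section{Schemes meeting the lower bounds}
\label{sec:lower}
Binding is obtained as in~\cite{WNI}, from Hamming distance $d_H$ and a
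statistical test. For every $\sigma>0$, lemma~\ref{lemma:test} in the
appendix gives $\kappa>0$ and sets $\cB(x^n)\subseteq\cZ^n$ with
\begin{equation}
 \label{eq:test}
 \begin{aligned}
 W^n_{x^n}\bigl(\cB(x^n)\bigr)&\ge1-2^{-\kappa n},\\
 W^n_{y^n}\bigl(\cB(x^n)\bigr)&\le2^{-\kappa n}
   \quad\text{if }d_H(x^n,y^n)>\sigma n.
 \end{aligned}
\end{equation}
We also use a colouring. For $\sigma\le1/4$, a Hamming ball of radius
$2\sigma n$ over $q$ letters has at most $2^{n\rho_q(\sigma)}$ points, where
$\rho_q(\sigma)=H(2\sigma,1-2\sigma)+2\sigma\log q$ tends to $0$ with
$\sigma$. So the words of length $n$ can be coloured greedily with at most
$2^{n\rho_q(\sigma)}$ colours in such a way that distinct words of equal
colour are more than $2\sigma n$ apart. The largest colour class is a code
with this distance and with rate at least $\log q-\rho_q(\sigma)$.

\medskip
The first scheme masks the message by a hash of the channel input, in the
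manner of~\cite{Crepeau}. By itself this need not satisfy (A), because some
outputs may have very few likely explanations. So with small probability
Alice sends a decoy, which she cannot open. Its output distribution is
chosen so that the decoy is a much likelier explanation of every output than
any single genuine input. A rarely used branch plays a similar part in exact
simulation of distributions~\cite{YT}.

\begin{prop}
\label{prop:pw}
Every rate below $\log\lambda(W)$ is achieved with pointwise concealing,
exponentially small $\epsilon$ and $\delta$, and no messages from Bob.
\end{prop}
\begin{proof}
Assume $\lambda=\lambda(W)>1$. Let $Q=P'W$ attain $\lambda$, and put
$P=t_Q/\lambda$. This is a distribution on $\cX$, and
\begin{equation}
 \label{eq:dominate}
 P^{\otimes n}(x^n)W^n(z^n|x^n)\le\lambda^{-n}Q^{\otimes n}(z^n)
 \qquad\text{for all }x^n,z^n.
\end{equation}
Fix small $\sigma,\tau>0$. Let $c$ be a colouring of $\cX^n$ as above, with
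$J$ colours. Put $\theta=2^{-\tau n}$,
$K=\lfloor\lambda^n\theta^4/J\rfloor$ and $\cA=\ZZ_K$. For each $z^n$ and
each colour $j$ define a measure on $\cX^n$ by
\[
 w_{z^n,j}(x^n)=P^{\otimes n}(x^n)W^n(z^n|x^n)\,1\{c(x^n)=j\}.
\]
By lemma~\ref{lemma:bin} and eq.~(\ref{eq:dominate}), for large $n$ there is
a function $f:\cX^n\to\ZZ_K$ such that for all $z^n,j,k$,
\begin{equation}
 \label{eq:bins}
 \left|w_{z^n,j}\bigl(f^{-1}(k)\bigr)-\frac{w_{z^n,j}(\cX^n)}{K}\right|
 \le\theta\,\frac{w_{z^n,j}(\cX^n)}{K}
   +n^2\theta^3\,\frac{Q^{\otimes n}(z^n)}{JK}.
\end{equation}
The protocol is as follows.
\begin{quote}
\emph{Commit phase:} With probability $1-\theta$, Alice sends
$X^n\sim P^{\otimes n}$ through the channel and announces $j=c(X^n)$ and
$s=a+f(X^n)$. With probability $\theta$, she sends
$X^n\sim P'^{\otimes n}$ and announces independent uniform $j$ and $s$.

\emph{Reveal phase:} Alice announces $a$ and $x^n$. Bob accepts if
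$c(x^n)=j$, $a+f(x^n)=s$ and $Z^n\in\cB(x^n)$.
\end{quote}
Honest Alice is rejected with probability at most $\theta+2^{-\kappa n}$.
Two openings for different messages that pass the first two checks name
distinct words of equal colour. One of these words is more than $\sigma n$
away from the actual input. Since Alice receives nothing from Bob,
eq.~(\ref{eq:test}) shows that it passes the third check with probability at
most $2^{-\kappa n}$.

For message $a$, Bob sees $(z^n,j,s)$ with probability
\[
 p_a=(1-\theta)\,w_{z^n,j}\bigl(f^{-1}(s-a)\bigr)
     +\theta\,\frac{Q^{\otimes n}(z^n)}{JK}.
\]
Compare this with
\[
 p=(1-\theta)\,\frac{w_{z^n,j}(\cX^n)}{K}
     +\theta\,\frac{Q^{\otimes n}(z^n)}{JK},
\]
which does not depend on $a$. Once $n^2\theta\le1$, eq.~(\ref{eq:bins})
gives $|p_a-p|\le\theta p$. So (A) holds with
$2^\epsilon=(1+\theta)/(1-\theta)$. The rate is asymptotically at least
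$\log\lambda-4\tau-\rho_{|\cX|}(\sigma)$, and $\sigma,\tau$ were arbitrary.
\end{proof}

The second scheme adds an outer code to the idea
of~\cite[remark~6]{WNI} and~\cite{BDLT}.

\begin{prop}
\label{prop:block}
Let $P_1,\dots,P_k$ be distributions on $\cX^\ell$ with pairwise disjoint
supports and the same output distribution. Then
$\Cperf(W)\ge\frac1\ell\log k$. In particular
$\Cperf(W)\ge\log\lceil|\cX|/r\rceil$.
\end{prop}
\begin{proof}
Let $n=\ell m$; any leftover channel uses carry a fixed letter. Take for
$\cA$ a code in $\{1,\dots,k\}^m$ with distance above $2\sigma m$ and rate at
least $\log k-\rho_k(\sigma)$. To commit to $a=a_1\dots a_m$, Alice sends
independent blocks drawn from $P_{a_1},\dots,P_{a_m}$. The output
distribution does not depend on $a$.

To reveal, she announces $a$ and $x^n$. Bob checks that the $i$--th block
lies in the support of $P_{a_i}$ for every $i$, and applies the test of
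eq.~(\ref{eq:test}) with $\sigma/\ell$ in place of $\sigma$. Admissible words
for different messages differ in more than $2\sigma m$ places, so one of
them is more than $\sigma m$ away from the actual input. Hence $\delta$ is
exponentially small. Now let $\sigma\to0$.

For the last claim we use Tverberg's theorem~\cite{Tverberg}: any set of at
least $(k-1)(d+1)+1$ points in ${\mathbb R}^d$ can be split into $k$ parts
whose convex hulls have a common point. The $W_x$ lie in an affine space of
dimension $r-1$. So the theorem applies with $k=\lceil|\cX|/r\rceil$, and it
provides $P_1,\dots,P_k$ for $\ell=1$.
\end{proof}

\section{Upper bounds for interactive protocols}
\label{sec:upper}
Suppose that Bob guesses each channel input as it arrives, and from then on
behaves as if his guess had been sent. If all guesses are right, the
conversation is an honest one, and he can decode the message. This limits
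$|\cA|$ in terms of his chance of guessing $X^n$.

The point of the proof is that the guessing rule need not be one that Bob
can carry out. Condition (A) survives multiplication of the output
probabilities by any non--negative matrix, stochastic or not. Perfect
concealing survives multiplication by any real matrix. The best such rules
are dual to $\lambda$ and $\lambda_0$.

\begin{lemma}
\label{lemma:dual}
Let $L$ be $\lambda(W)$ or $\lambda_0(W)$. There is a real $\cZ\times\cX$
matrix $E$ such that $T=WE$ has non--negative entries, row sums at most $1$,
and all diagonal entries equal to $1/L$. For $L=\lambda(W)$, the matrix $E$
can be chosen non--negative.
\end{lemma}
\begin{proof}
Let $\cK\subseteq{\mathbb R}^\cZ$ be the non--negative orthant in the case
of $\lambda$, and the cone generated by the $W_x$ in the case of
$\lambda_0$. In both cases
\[
 L=\max\Bigl\{\sum_xt_x:\ P\text{ a distribution},\ t\in{\mathbb R}^\cX,\
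        PW-t_xW_x\in\cK\ \text{ for all }x\Bigr\}.
\]
The cone is polyhedral, so linear programming duality gives vectors $e_x$ in
the dual cone of $\cK$ with
\[
 \langle e_x,W_x\rangle=1\ \text{ for all }x,\qquad
 \sum_x\langle e_x,W_y\rangle\le L\ \text{ for all }y.
\]
Put $E(z,x)=e_x(z)/L$. Then $T(y,x)=\langle e_x,W_y\rangle/L$, which is
non--negative because $W_y\in\cK$. The orthant is its own dual cone, which
gives the last claim.
\end{proof}

\begin{prop}
\label{prop:upper}
Consider a pointwise $\epsilon$--concealing and $\delta$--binding protocol
with $n$ uses of $W$, where $\delta<1/3$. Then
\[
 |\cA|\le\frac{2^\epsilon\lambda(W)^n}{1-3\delta},
 \qquad\text{and if $\epsilon=0$,}\qquad
 |\cA|\le\frac{\lambda_0(W)^n}{1-3\delta}.
\]
\end{prop}
\begin{proof}
In this proof $x,y,z$ denote words of length $n$. Let $\alpha_a(x,u|v)$ be
the probability that honest Alice, with message $a$, produces the inputs $x$
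and the messages $u$ when Bob's messages are the fixed sequence $v$. Let
$\beta(v|z,u)$ be the corresponding probability for honest Bob, and put
\[ \gamma(v|x,u)=\sum_zW^n(z|x)\,\beta(v|z,u). \]
In an honest run, $(x,u,v)$ has probability $\alpha_a(x,u|v)\gamma(v|x,u)$.

\medskip\noindent
\emph{The inputs and the conversation determine the message.} This is a form
of eq.~(B$'$) of~\cite{WNI}. Let the message $A$ be uniform. The joint
probability of all variables is a function of $(A,M;X^n,U,V)$ times a
function of $(Z^n,N;X^n,U,V)$. Hence $(A,M)$ and $(Z^n,N)$ are conditionally
independent given $(X^n,U,V)$.

After an honest commit phase, let Alice draw a fresh pair $(A',M')$ from the
conditional distribution of $(A,M)$ given $(X^n,U,V)$. By the conditional
independence, it has the same joint distribution with Bob's view as $(A,M)$.
By (B1), the two resulting openings are both accepted with probability at
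least $1-2\delta$. By (B2), therefore, $\Pr\{A'=A\}\ge1-3\delta$. Write
$D(a|x,u,v)$ for the conditional distribution of $A'$, chosen arbitrarily on
triples of probability zero. Then
\begin{equation}
 \label{eq:decode}
 \frac1{|\cA|}\sum_a\sum_{x,u,v}
   \alpha_a(x,u|v)\,\gamma(v|x,u)\,D(a|x,u,v)\ge1-3\delta.
\end{equation}

\noindent
\emph{The guesses conceal the message.} Take $L=\lambda(W)$ for the first
bound and $L=\lambda_0(W)$ for the second, with $E$ and $T$ from
lemma~\ref{lemma:dual}. Define
\[
 \Phi_a(y,u|v)=\sum_x\alpha_a(x,u|v)\,T^{\otimes n}(x,y)
 =\sum_z\Bigl[\sum_x\alpha_a(x,u|v)W^n(z|x)\Bigr]E^{\otimes n}(z,y).
\]
The bracket is the probability that Bob sees $(z,u)$ when his strategy is to
send $v$ regardless of what he receives. So it obeys (A). In the first case
$E\ge0$, and in the second case the bracket does not depend on $a$. Either
way, for a fixed message $a_0$,
\begin{equation}
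 \label{eq:sandwich}
 L^{-n}\alpha_a(y,u|v)\ \le\ \Phi_a(y,u|v)\ \le\ 2^\epsilon\,\Phi_{a_0}(y,u|v).
\end{equation}
The left inequality keeps only the term $x=y$, which is allowed because
$T\ge0$.

\medskip\noindent
\emph{Normalisation.} Run the honest protocol for $a_0$, but pass each of
Alice's input letters through the substochastic matrix $T$ before it enters
$W$. With the probability missing from the relevant row of $T$, stop the
run. The probability that the run is completed is
\begin{equation}
 \label{eq:norm}
 \sum_{y,u,v}\Phi_{a_0}(y,u|v)\,\gamma(v|y,u)\le1.
\end{equation}

Now insert eq.~(\ref{eq:sandwich}) into eq.~(\ref{eq:decode}), sum $D$ over
$a$, and use eq.~(\ref{eq:norm}). This gives
$1-3\delta\le2^\epsilon L^n/|\cA|$.
\end{proof}

Propositions~\ref{prop:pw} and~\ref{prop:upper} prove theorem~\ref{thm:pw}.
No bound on the length of the conversation was used.

\begin{proof}[Proof of corollary~\ref{cor:pw}]
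1. Let $Q=PW$. Then $t_Q(x)\ge P(x)$ for all $x$, with equality if $x$ has an
output of its own. If every input has one, it follows that $\lambda=1$. If
some $x$ has none, then $t_Q(x)>P(x)$ for uniform $P$, and so $\lambda>1$.

2. Let $Q$ attain $\lambda$ and let $X\sim P=t_Q/\lambda$. Since
$P(x)W(z|x)\le Q(z)/\lambda$,
\[
 H(X|Z)={\mathbb E}\log\frac{(PW)(Z)}{P(X)W(Z|X)}
       \ge\log\lambda+{\mathbb E}\log\frac{(PW)(Z)}{Q(Z)}\ge\log\lambda .
\]
If $\log\lambda=\Ccom$, both inequalities are equalities. Then $P$ is a
maximiser, $Q=PW$, and every non--zero posterior probability equals
$1/\lambda$. Conversely, let $P$ be a maximiser with posteriors in
$\{0,1/k\}$. Then $\Ccom=\log k$ and $t_{PW}\ge kP$, so $\lambda\ge k$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:perf}]
By propositions~\ref{prop:block} and~\ref{prop:upper}, only the last
inequality remains. Fix $Q$. Form a square stochastic matrix whose row $x$
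is a distribution $P$ with $PW=Q$ and $P(x)=s_Q(x)$. Differences of its rows
lie in the left kernel of $W$, so its rank is at most $|\cX|-r+1$. Its
eigenvalues have modulus at most $1$. Hence its trace $\sum_xs_Q(x)$ is at
most its rank.
\end{proof}

\section{Additive noise}
\label{sec:add}
If the noise is uniform on a tile, proposition~\ref{prop:block} applies with
$\ell=1$. For weak tiles we use a different scheme, in which Bob reports
what he received. If the report is true, Alice can work out the noise, and
she uses it as a one--time pad. If the report is impossible, she draws the
pad at random. The function $\mu$ balances the two cases so that a false
report tells Bob exactly nothing. An honest Bob also falsifies a few
reports, because otherwise Alice would know $Z^n$ and would not be bound.

\begin{prop}
\label{prop:weak}
If $\nu$ is aperiodic and uniform on a weak tile $S$, then every rate below
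$\log|S|$ is achieved by perfectly concealing protocols in which honest
Alice is always accepted.
\end{prop}
\begin{proof}
Let $\mu$ satisfy eq.~(\ref{eq:weak}). That equation says that
$\widehat{1_S}\,\widehat\mu$ equals $|G|$ at the trivial character and
vanishes elsewhere. The transform of $1_{-S}$ is the complex conjugate of
$\widehat{1_S}$, so the same holds for $-S$:
\begin{equation}
 \label{eq:reflect}
 \sum_{e\in S}\mu(y+e)=1\qquad\text{for all }y\in G.
\end{equation}
Give $S$ any abelian group structure $\oplus$, unrelated to that of $G$. Fix
$\sigma\le1/8$, and let $\cA\subseteq S^n$ be a code with distance above
$4\sigma n$ and rate at least $\log|S|-\rho_{|S|}(2\sigma)$.
\begin{quote}
\emph{Commit phase:} Alice sends a uniform $X^n\in G^n$ through the channel.
Bob then returns $V^n$, where independently for each $i$, $V_i$ is $Z_i$
with probability $1-\sigma$ and a fresh uniform element of $G$ otherwise.
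Alice draws independent $R_i\in S$ with
\[ \Pr\{R_i=e\}=\mu(X_i-V_i+e) \]
and announces $s=a\oplus R^n$.

\emph{Reveal phase:} Alice announces $a\in\cA$ and $x^n$. Bob computes
$r^n=s\ominus a$. He accepts if $Z_i-x_i\in S$ for all $i$, and
$r_i=V_i-x_i$ for all $i$ with $V_i-x_i\in S$.
\end{quote}
By eq.~(\ref{eq:reflect}), the rule for $R_i$ is a probability distribution.
If $V_i-X_i\in S$, then $\mu(0)=1$ forces $R_i=V_i-X_i$. So honest Alice is
always accepted.

For concealing, fix the randomness of a cheating Bob. His report $v^n$ is
then some function of $z^n$. By eq.~(\ref{eq:weak}),
\[
 \Pr\{Z^n=z^n,R^n=r^n\}
 =\prod_{i=1}^n\frac1{|G||S|}\sum_{e\in S}\mu(z_i-e-v_i+r_i)
 =\frac1{(|G||S|)^n}.
\]
Thus $R^n$ is uniform and independent of $Z^n$, and the distribution of his
view does not depend on $a$.

For binding, condition on Alice's randomness, her actual input $y^n$ and the
honest report $v^n$. This fixes $s$ and her two openings $(a,x^n)$ and
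$(a',x'^n)$. The $Z_i$ remain independent. By Bayes' rule, $Z_i$ takes each
value in $y_i+S$ with probability at least $p=\sigma/(|G||S|)$. If
$x_i\ne y_i$, aperiodicity puts one of these values outside $x_i+S$. So an
opening whose word is more than $\sigma n$ away from $y^n$ is accepted with
probability at most $(1-p)^{\sigma n}$.

Suppose instead that both words are within $\sigma n$ of $y^n$, that
$a\ne a'$, and that both openings are accepted. At every position with
$x_i=x_i'$ and $V_i=Z_i$, the checks force $r_i=r'_i$, and hence $a_i=a_i'$.
But $d_H(a,a')>4\sigma n$ and $d_H(x^n,x'^n)\le2\sigma n$. So $V_i\neq Z_i$
at more than $2\sigma n$ positions. By Hoeffding's inequality, this event has
unconditional probability at most $e^{-2\sigma^2n}$. Therefore (B2) holds
with $\delta=(1-p)^{\sigma n}+e^{-2\sigma^2n}$. Finally let $\sigma\to0$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:add}]
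We have $H(X|Z)=H(Z-X|Z)\le H(\nu)$, with equality for uniform $X$. So
$\Ccom=H(\nu)$ by~\cite[theorem~2]{WNI}. The sums defining $\lambda$ and
$\lambda_0$ are concave in $Q$ and invariant under translation, so the
uniform $Q$ is optimal for both. This gives
\begin{equation}
 \label{eq:group}
 \lambda=\frac1{\max\nu},\qquad
 \lambda_0=|G|\max\{P(0):P*\nu\text{ is uniform}\},
\end{equation}
and the value of $\Cpw$ follows from theorem~\ref{thm:pw}.

The second expression is the known Fourier form of $\vartheta$ for a Cayley
graph~\cite{DLV}; we recall why. The number $\vartheta(\Gamma_\nu)$ is the
largest sum of entries of a positive semidefinite matrix of trace $1$ that
vanishes on the edges~\cite{Lovasz}. Hermitian matrices give the same value,
as one sees by taking real parts. By averaging, the matrix can be taken
translation invariant. Its entries are then $\widehat P(\chi-\chi')/|G|$ for
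a distribution $P$ on $G$, and their sum is $|G|P(0)$. It vanishes on the
edges if and only if $\widehat P\,\widehat\nu$ vanishes at all non--trivial
characters, that is, if and only if $P*\nu$ is uniform.

For the lower bound, let $\Lambda\le\widehat G^\ell$ be independent. Every
non--zero element of $\Lambda$ has a coordinate at which $\widehat\nu$
vanishes. The annihilator of $\Lambda$ in $G^\ell$ has $|\Lambda|$ cosets.
The uniform distribution on each coset has its Fourier transform supported
on $\Lambda$, and so produces the uniform output. Now apply
proposition~\ref{prop:block}.

Suppose finally that $\Cperf=\Ccom$. Then
\[ H(\nu)\le\log\lambda_0\le\log\lambda=-\log\max\nu\le H(\nu). \]
So $\nu$ is uniform on a set $S$, and $\lambda_0=|S|$. If $P$ is optimal in
eq.~(\ref{eq:group}), then $\mu=|G|P/|S|$ satisfies eq.~(\ref{eq:weak}). The
reverse implication is proposition~\ref{prop:weak}.
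\end{proof}

\section{Examples}
\label{sec:examples}
\noindent
{\bf 1. Two inputs.} Two distinct rows are linearly independent, so
$\Cperf=0$. The sum $t_Q(0)+t_Q(1)$ is linear along the segment $\cW$, whence
\[
 \lambda(W)=1+\max\bigl\{t_{W_0}(1),\,t_{W_1}(0)\bigr\}.
\]
For the binary symmetric channel with $0<p<1/2$ this gives
$\Cpw=-\log(1-p)$, against $\Ccom=H(p,1-p)$. For the channel with rows
$(\frac12,\frac12)$ and $(1,0)$ from~\cite{WNI} it gives
$\log\frac32\approx0.585$, against $0.694$. For the binary erasure channel it
gives $0$. In particular $\Cpw$ is not in general the maximal conditional
min--entropy, which equals $-\log(1-p/2)$ at erasure probability $p$.

\medskip\noindent
{\bf 2. Noisy typewriters.} Let $\nu$ be uniform on
$\{0,\dots,k-1\}\subset\ZZ_m$, with $k<m$. Then $\Ccom=\Cpw=\log k$. The
zeros of $\widehat\nu$, together with $0$, form a subgroup of order
$d=\gcd(k,m)$. So $\Theta_{\rm lin}\ge d$ and $|\cX|-r+1=d$, which gives
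\[ \Cperf=\log\gcd(k,m). \]
The channel $F$ of~\cite{WNI} is the case $m=4$, $k=2$. The same channel on
five letters has $\Cperf=0$.

\medskip\noindent
{\bf 3. The pentagon.} Let $q\equiv1\pmod4$ be prime. Let $\nu$ put mass
$1/\sqrt q$ on $0\in\ZZ_q$ and mass $2/(q+\sqrt q)$ on each non--zero
square. For $\chi\neq0$, the quadratic Gauss sum gives
\[
 \widehat\nu(\chi)=\frac1{\sqrt q}+\frac{-1\pm\sqrt q}{q+\sqrt q},
\]
with the plus sign on squares. So $\widehat\nu$ vanishes exactly on the
non--squares, and $\Gamma_\nu$ is the Paley graph. For a non--square $g$, the
subgroup $\{(\chi,g\chi)\}$ is independent and has $q$ elements. On the other
hand $\lambda_0\le\lambda=\sqrt q$. Hence
\[ \Cperf=\tfrac12\log q. \]

For $q=5$ the rows of the channel form a regular pentagon. Both $\lambda_0$
and the hypothesis of proposition~\ref{prop:block} depend only on the linear
relations among the rows. So \emph{every channel whose rows are the vertices
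of an affinely regular pentagon has $\Cperf=\frac12\log5$}. This holds even
for a very small pentagon, for which $\Ccom$ and $\Cpw$ are close to $\log5$.

The building block is simple: to commit to $a\in\ZZ_5$, Alice sends a random
pair with $x_1+2x_2=a$. This is the dual of Shannon's five--word
code~\cite{Shannon}, and its optimality corresponds to Lov\'asz's
theorem~\cite{Lovasz}. Here the bound also covers protocols with feedback.

\medskip\noindent
{\bf 4. A weak tile that does not tile.} Suppose that $S$ is
\emph{spectral}: there are $|S|$ characters which are pairwise orthogonal on
$S$. Then $\mu=|\sum\chi|^2/|S|^2$, with the sum over these characters,
satisfies eq.~(\ref{eq:weak}), as observed in~\cite{LM}. Tao's set
$S=\{0,e_1,\dots,e_5\}\subset\ZZ_3^5$ is spectral~\cite{Tao}, and it is
aperiodic. Uniform noise on it therefore has $\Cperf=\Ccom=\log6$. Yet no
Cartesian power of $S$ tiles, since $6^\ell$ does not divide $3^{5\ell}$.

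\medskip\noindent
{\bf 5. Non--additivity for a restricted class of schemes.} Call a perfectly
concealing protocol \emph{plain} if its commit phase has no noiseless
messages and honest Alice is always accepted. The scheme
of~\cite[remark~6]{WNI} is plain. We show that the capacity $C_{\rm plain}$
of such protocols is not additive. The argument is a Fourier version of
Haemers' rank bound and of his use of a graph together with its
complement~\cite{Haemers}; see also~\cite{Haviv}.

Let $m\ge10$, and let $G$ be $\ZZ_2^m$ modulo the all--ones word. Its
characters are the parities $\chi_I$ of the sets $I$ of even size. On input
$x\in G$, the channel $W'$ outputs $(I,\chi_I(x))$ for a uniformly random
set $I$ of size $4$. The channel $W''$ does the same for a uniformly random
non--empty even set of size other than $4$. Each family generates
$\widehat G$. So a false claim about an input letter contradicts the output
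with probability bounded away from zero, while a true claim never does.

Over $W'\otimes W''$, the pair $(x,x+b)$ with $x$ uniform has an output
distribution that does not depend on $b\in G$, because distinct non--trivial
parities of $x$ are independent and uniform. The scheme of
proposition~\ref{prop:block}, with the test that no output is contradicted,
is plain. Hence $C_{\rm plain}(W'\otimes W'')\ge m-1$.

For $W'$, put $t=\sum_i(-1)^{x_i}$ and
\[
 \varphi(x)=(t^2-3m+4)^2=24\sum_{|I|=4}\chi_I(x)+6m^2-18m+16 .
\]
The function $P*\varphi$ depends only on $Q=PW'$. Since $\varphi\geq0$, it is
at least $\varphi(0)s_Q$. Summing over $G$ gives
\[
 \lambda_0(W')\le\frac{\sum_x\varphi(x)}{\varphi(0)}
 \le\frac{6\cdot2^{m-1}}{m^2-3m+4}.
\]

For $W''$, let $h$ be $1$ at each of the $m$ unit vectors, $8-m$ at $0$, and
zero elsewhere. Then $\widehat h(\chi_I)=8-2|I|$, which vanishes for $|I|=4$.
Let $P_a$ be the input distributions of a plain protocol with $\delta<1$.
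Their supports are disjoint, since a common word could be opened in two ways
with certainty. The function $P_a*h^{\otimes n}$ is determined by the output
distribution, so it does not depend on $a$. Its sum is $8^n$, so it is
non--zero at some word $x^n$. The support of every $P_a$ must then meet
$x^n-(\operatorname{supp}h)^n$, and thus $|\cA|\le(m+1)^n$. Altogether,
\[
 C_{\rm plain}(W'\otimes W'')-C_{\rm plain}(W')-C_{\rm plain}(W'')
 \ \ge\ \log\frac{m^2-3m+4}{6(m+1)} ,
\]
which is positive for $m\ge10$ and unbounded.

\section{Discussion}
\label{sec:discussion}
The three grades of concealing need different things from a non--redundant
channel. Concealing on average needs two inputs that can be confused.
Pointwise concealing needs an input that is never identified with certainty.
Perfect concealing needs a linear relation among the rows. The first two
capacities have single--letter formulas, and in neither case do messages from
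Bob help.

We have not determined $\Cperf$ for every channel. For the regular heptagon,
theorems~\ref{thm:perf} and~\ref{thm:add} place it between $\log3$ and
$\log\vartheta(C_7)\approx\log3.318$, and we do not know its value. Nor do we
know whether $\log\lambda_0$ is always attained, or whether $\Cperf$ is
additive. Example~5 does not decide this, because its counting argument
needs exactly disjoint supports. It is also open whether Bob's report in
proposition~\ref{prop:weak} can be avoided.

Finally, $\Cperf$ depends on exact knowledge of the channel. An arbitrarily
small perturbation of $F$ can make its rows independent, which takes the
capacity from $1$ to $0$. By contrast, $\lambda(W)$ is continuous on
non--redundant channels with positive entries.

\appendix
\section{Two concentration lemmas}
The first lemma is a version of the last lemma of~\cite{WNI}. The second is a
standard estimate for random binning. For the inequalities of Hoeffding and
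Bernstein see~\cite{BLM}.

\begin{lemma}
\label{lemma:test}
For non--redundant $W$ and $\sigma>0$ there are $\kappa>0$ and, for every
$n$, sets $\cB(x^n)$ satisfying eq.~(\ref{eq:test}).
\end{lemma}
\begin{proof}
Each $W_x$ is strictly separated by a hyperplane from the other rows. So
there are $\eta>0$ and functions $g_x:\cZ\to[-1,1]$ with
$\langle g_x,W_x\rangle=0$ and $\langle g_x,W_y\rangle\le-\eta$ for
$y\ne x$. Put
\[
 \cB(x^n)=\Bigl\{z^n:\sum_ig_{x_i}(z_i)\ge-\eta\sigma n/2\Bigr\}.
\]
The sum has mean $0$ on input $x^n$. It has mean at most $-\eta\sigma n$ on
any input more than $\sigma n$ away from $x^n$. Hoeffding's inequality bounds
both error probabilities by $e^{-\eta^2\sigma^2n/8}$.
\end{proof}

\begin{lemma}
\label{lemma:bin}
Consider $B$ non--negative measures on a finite set $\Omega$, and suppose
that $2BKe^{-n^2/2}<1$. Then there is $f:\Omega\to\ZZ_K$ such that for each
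of these measures $w$, each $k\in\ZZ_K$ and each $\theta\in(0,1]$,
\[
 \left|w\bigl(f^{-1}(k)\bigr)-\frac{w(\Omega)}K\right|
 \le\theta\,\frac{w(\Omega)}K+\frac{n^2}\theta\max_\omega w(\omega).
\]
\end{lemma}
\begin{proof}
Choose $f$ uniformly at random. Let $b=\max_\omega w(\omega)$ and
$\bar w=w(\Omega)/K$. Then $w(f^{-1}(k))$ is a sum of independent variables
in $[0,b]$, with mean $\bar w$ and variance at most $b\bar w$. By
Bernstein's inequality, except with probability $2e^{-n^2/2}$ it deviates
from $\bar w$ by at most
\[
 n\sqrt{b\bar w}+\frac{n^2b}3
 \ \le\ \theta\bar w+\frac{n^2b}{4\theta}+\frac{n^2b}3
 \ \le\ \theta\bar w+\frac{n^2b}\theta .
\]
A union bound over the $BK$ pairs $(w,k)$ finishes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BDLT} H.~Barnum, O.~C.~O.~Dahlsten, M.~Leifer, B.~Toner,
``Nonclassicality without entanglement enables bit commitment'',
arXiv:0803.1264, 2008.
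\bibitem{Blum} M.~Blum, ``Coin flipping by telephone'', Proc.\ IEEE COMPCON,
1982.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart, \emph{Concentration
Inequalities}, Oxford University Press, 2013.
\bibitem{CMM} F.~P.~Calmon, A.~Makhdoumi, M.~M\'edard, ``Fundamental limits
of perfect privacy'', Proc.\ ISIT, 2015.
\bibitem{CB} R.~A.~Chou, M.~R.~Bloch, ``Multiuser commitment over noisy
channels'', arXiv:2411.05987, 2024.
\bibitem{CDBW} P.~Colomer, C.~Deppe, H.~Boche, A.~Winter, ``Commitment over
Gaussian channels with deterministic identification codes'',
arXiv:2610.12413, 2026.
\bibitem{Crepeau} C.~Cr\'epeau, ``Efficient cryptographic protocols based on
noisy channels'', Proc.\ EUROCRYPT, 1997.
\bibitem{CDN} C.~Cr\'epeau, R.~Dowsley, A.~C.~A.~Nascimento, ``On the
commitment capacity of unfair noisy channels'', arXiv:1905.10921, 2019.
\bibitem{CK} C.~Cr\'epeau, J.~Kilian, ``Achieving oblivious transfer using
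weakened security assumptions'', Proc.\ FOCS, 1988.
\bibitem{DLV} E.~DeCorte, D.~de~Laat, F.~Vallentin, ``Fourier analysis on
finite groups and the Lov\'asz $\vartheta$-number of Cayley graphs'',
Experimental Math.\ 23, 2014.
\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, A.~Smith, ``Calibrating
noise to sensitivity in private data analysis'', Proc.\ TCC, 2006.
\bibitem{GR} V.~Guruswami, A.~Riazanov, ``Linear Shannon capacity of Cayley
graphs'', Proc.\ ISIT, 2021.
\bibitem{Haemers} W.~Haemers, ``On some problems of Lov\'asz concerning the
Shannon capacity of a graph'', IEEE Trans.\ Inf.\ Theory 25, 1979.
\bibitem{Haviv} I.~Haviv, ``On minrank and the Lov\'asz theta function'',
Proc.\ APPROX/RANDOM, 2018.
\bibitem{HW} M.~Hayashi, N.~A.~Warsi, ``Commitment capacity of
classical-quantum channels'', arXiv:2201.06333, 2022.
\bibitem{IMNW} H.~Imai, K.~Morozov, A.~C.~A.~Nascimento, A.~Winter,
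``Efficient protocols achieving the commitment capacity of noisy
correlations'', Proc.\ ISIT, 2006.
\bibitem{LM} N.~Lev, M.~Matolcsi, ``The Fuglede conjecture for convex domains
is true in all dimensions'', Acta Math.\ 228, 2022.
\bibitem{Lovasz} L.~Lov\'asz, ``On the Shannon capacity of a graph'', IEEE
Trans.\ Inf.\ Theory 25, 1979.
\bibitem{RG} B.~Rassouli, D.~G\"und\"uz, ``On perfect privacy'',
arXiv:1712.08500, 2017.
\bibitem{Shannon} C.~E.~Shannon, ``The zero error capacity of a noisy
channel'', IRE Trans.\ Inf.\ Theory 2, 1956.
\bibitem{Tao} T.~Tao, ``Fuglede's conjecture is false in 5 and higher
dimensions'', Math.\ Res.\ Lett.\ 11, 2004.
\bibitem{Tverberg} H.~Tverberg, ``A generalization of Radon's theorem'',
J.\ London Math.\ Soc.\ 41, 1966.
\bibitem{WNI} A.~Winter, A.~C.~A.~Nascimento, H.~Imai, ``Commitment capacity
of discrete memoryless channels'', arXiv:cs/0304014, 2003.
\bibitem{WHT} J.~Wu, M.~Hayashi, M.~Tomamichel, ``String commitment from
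unstructured noise'', arXiv:2501.00281, 2025.
\bibitem{YT} L.~Yu, V.~Y.~F.~Tan, ``On exact and $\infty$-R\'enyi common
informations'', IEEE Trans.\ Inf.\ Theory 66, 2020.
\end{thebibliography}

\end{document}
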